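# Knapsack cuts and lifted cuts for the single node fixed-charge flow polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well mixed 0–1 knapsack relaxations approximate the single node fixed-charge flow polytope with $n\ge2$ inflow arcs, no outflow arcs, and no capacity above the right-hand side. All of their cuts together leave a worst-case integrality gap of exactly $2-2^{2-n}$. More generally, we find the exact gap of the valid inequalities with at most $m$ distinct nonzero flow coefficients. In the same setting, lifted flow cover and lifted flow pack inequalities together have a worst-case gap, over all $n$, of exactly $3/2$.

## 1. Introduction

Let $N=N^+\cup N^-$ be the set of arcs entering and leaving a node. If arc $i$ has capacity $u_i$, flow $y_i$ and set-up variable $x_i$, the single node fixed-charge flow set is

$$S=\Big\{x\in\{0,1\}^N,\ y\in\mathbb R_+^N:\ \sum_{i\in N^+}y_i-\sum_{i\in N^-}y_i\le b,\ \ y_i\le u_ix_i\ \ \forall i\in N\Big\}.$$

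There are two common ways to obtain cuts for $S$. One is to lift an inequality from a restriction of $S$. The other is to substitute bounds for the flows and merge the slacks into one continuous variable. This gives a mixed 0–1 knapsack relaxation, whose valid inequalities we call *knapsack cuts*. The second approach underlies mixed-integer rounding separators [13], and Avella et al. [2] test it with exact knapsack separation.

Padberg et al. [15] introduce flow cover inequalities for $N^-=\emptyset$, and Gu et al. [10] lift them. Marchand and Wolsey [12] show that flow covers are knapsack cuts and derive further ones; see also [11]. Atamtürk [1] introduces lifted flow pack inequalities. He shows that lifted covers and packs dominate two classes from [12], and remarks on the strength of these classes in view of the simple relaxation behind them. This suggests comparing the lifted inequalities with *all* knapsack cuts. How much of $\operatorname{conv}(S)$ is recovered by trying every bound substitution and convexifying each relaxation exactly?

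For related sets with general integer variables, relaxations with one continuous variable suffice when there are two integer variables [6] or divisible capacities [16]. Dash et al. [6] also bound the number of distinct continuous coefficients in a facet, and we adopt this parameter. We measure strength by a worst-case ratio, as in Goemans [8]. For the minimum-cost covering version of $S$, Carnes and Shmoys [5] prove a ratio of 2 with flow covers. Approximate extended formulations are given in [3,4,9], and Faenza et al. [7] prove lower bounds for bounded pitch inequalities for minimum knapsack. We know of no earlier worst-case comparison of knapsack cuts with lifted cuts.

Our gap results are for maximizing a linear function when $N^-=\emptyset$ and $u_i\le b$. In this case the linear relaxation has gap at most 2. In Section 2, we show that knapsack cuts improve the worst case with $n$ arcs only to $2-2^{2-n}$. This is the case $m=1$ of an exact formula for inequalities with at most $m$ distinct nonzero flow coefficients. The formula tends to 2 whenever $m=o(n)$, and equals $2-m/(n-1)$ for $(n-1)/2\le m\le n-1$. The same construction gives lifted flow pack facets, for sets with outflow arcs, that such inequalities approximate poorly. In Section 3, we show that the lifted inequalities in [1] have worst-case gap exactly $3/2$.

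## 2. Inequalities with few slopes

Let $P$ be the linear relaxation of $S$. The *slopes* of a linear function or inequality are the distinct nonzero values among its coefficients of $y$. Let $P_m$ be the set of points of $P$ that satisfy every valid inequality for $S$ with at most $m$ slopes.

Except in Corollary 5, we assume that (A.1) $N^-=\emptyset$ and (A.2) $0<u_i\le b$ for all $i\in N$. We write $u(T)=\sum_{i\in T}u_i$, and similarly for other vectors. Every linear objective has the form

$$c(x,y)=\sum_{i\in N}(p_iy_i-f_ix_i)=\sum_{i\in N}(v_ix_i-p_is_i),$$

where $v_i=p_iu_i-f_i$ is the value of a saturated arc and $s_i=u_ix_i-y_i$ is the unused capacity. Let $z=\max_Sc$. If $z>0$, the *gap* of a relaxation $Q$ is $\max_Qc/z$. Worst-case gaps are suprema over instances and objectives.

Call $c$ *standard* if $0\le f_i\le p_iu_i$ for all $i$. Any $c$ yields a standard $c'$ in three steps: replace each negative $p_i$ by 0, replace each negative $f_i$ by 0, and delete the terms that now have $v_i<0$. No slope is added. With $f^-=\sum_i(-f_i)^+$, we have $c\le c'+f^-$ on $P$. Also $\max_Sc=\max_Sc'+f^-$, because an arc can always be emptied, opened or closed. Hence standard functions suffice both for defining $P_m$ and for proving upper bounds on gaps.

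For a standard function,

$$0\le v_i\le z,\qquad v(Y)\le z\ \text{ if }u(Y)\le b,\qquad p_iy_i-f_ix_i\le \frac{v_i}{u_i}y_i\ \text{ on }P. \tag{1}$$

In particular, $z=0$ implies $c\le0$ on $P$. By the greedy solution of the continuous knapsack problem, (1) also shows that the gap of $P$ is at most 2.

For $T\subseteq N$, substituting $y_i=u_ix_i-s_i$ on $T$ and dropping the other flows gives

$$K_T=\Big\{(x,\sigma)\in\{0,1\}^T\times\mathbb R_+:\ \sum_{i\in T}u_ix_i\le b+\sigma\Big\}.$$

The *knapsack closure* $K$ consists of the points of $P$ with $(x_T,s(T))\in\operatorname{conv}(K_T)$ for every $T$.

**Proposition 1.** $K=P_1$.

**Proof.** A valid inequality for $K_T$ has at most one slope after substituting $\sigma=s(T)$, so $P_1\subseteq K$. Conversely, a standard valid inequality with one slope $p$ reads $\sum_{i\in T}v_ix_i-p\,s(T)\le z$. For $(x,\sigma)\in K_T$, there is a feasible flow on the open arcs with $s(T)=(\sum_{i\in T}u_ix_i-b)^+\le\sigma$. Thus $\sum_{i\in T}v_ix_i-p\sigma\le z$ is valid for $K_T$. $\square$

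Substituting simple bounds $y_i\le u_i$ for some of the flows also produces cuts with one slope, so it does not strengthen $K$.

**Example.** Let $b=20$ and $u=(10,11,20)$. Lifting the flow cover $\{1,2\}$ gives

$$(y_1-9x_1)+(y_2-10x_2)+\big(\tfrac1{10}y_3-x_3\big)\le1.$$

The point $x=(\frac12,\frac12,\frac12)$, $y=(5,\frac{11}2,\frac{19}2)$ has left-hand side $29/20$, yet it belongs to $K$. For $T=N$, average the solution that opens $\{1,2\}$ with $\sigma=1$ and the one that opens $\{3\}$ with $\sigma=0$. For smaller $T$, average two solutions that each open at most one arc.

**Theorem 2.** *Assume (A.1) and (A.2). Let $k=qm+r$ with integers $m,q\ge1$ and $0\le r<m$. The worst-case gap of $P_m$ over instances with $k+1$ arcs is*

$$\gamma(k,m)=2-2^{1-q}\frac m{m+r}.$$

*This is also its worst-case gap over instances of any size whose objective has at most $k$ slopes. In particular, the worst-case gap of $K$ with $n\ge2$ arcs is $2-2^{2-n}$.*

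Since $\gamma(m,m)=1$, the theorem also covers $m>k$, where the gap is 1. We prove the two bounds separately.

### 2.1. The upper bound

Fix a standard objective and a point $(\bar x,\bar y)\in P_m$, and let $a_i=p_i\bar y_i-f_i\bar x_i$. The next lemma controls the arcs of $m$ slopes in full, together with half of the contribution of all steeper arcs.

**Lemma 3.** *Let $H$ and $J\ne\emptyset$ be disjoint sets of arcs with $a_i>0$. Suppose that $p$ takes at most $m$ values on $J$, and that $p_i\ge p^*:=\max_{j\in J}p_j$ for all $i\in H$. Then $\frac12a(H)+a(J)\le z$.*

**Proof.** Let $B=\{i\in H:v_i>2p^*u_i\}$. Suppose first that $u(B)>b$. By (1),

$$\tfrac12a(H)+a(J)\le\max\Big\{\sum_{i\in H}\frac{v_i}{2u_i}y_i+p^*y(J):\ y(N)\le b,\ 0\le y\le u\Big\}.$$

The greedy solution uses only arcs of $B$. It saturates a set $Y$ and uses part of one more arc $\ell$, so its value is at most $(v(Y)+v_\ell)/2\le z$.

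Now suppose that $u(B)\le b$. For $i\in H$, let $\theta_i=\max\{\frac12,p^*/p_i\}\le1$. Note that $\theta_i=\frac12$ on $B$. We claim that

$$\sum_{i\in H}(\theta_iv_ix_i-p^*s_i)+\sum_{i\in J}(v_ix_i-p_is_i)\le z \tag{2}$$

is valid for $S$.

List $B$ first, then $H\setminus B$ by nondecreasing $\theta_i$, and then $J$ by nonincreasing $p_i$. Close all other arcs. For fixed $x$, filling the open arcs in this order maximizes the left-hand side of (2), and it saturates the open arcs of $B$. An open arc without flow contributes $\theta_iv_i-p^*u_i\le0$ if $i\in H\setminus B$, and $-f_i\le0$ if $i\in J$, so it may be closed. If no open arc remains, (2) holds. Otherwise the open arcs form a set $Y$ in which only the last arc $\ell$ can be unsaturated.

If $\ell\in J$, the left-hand side is at most $c(x,y)\le z$. If $\ell\in H$, it is at most $\theta_\ell v(Y)-p^*s_\ell$. For $\theta_\ell=\frac12$, this is at most $(v(Y\setminus\{\ell\})+v_\ell)/2\le z$. For $\theta_\ell=p^*/p_\ell$, it equals $\theta_\ell\, c(x,y)\le z$. This proves the claim.

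Inequality (2) has at most $m$ slopes, so $(\bar x,\bar y)$ satisfies it. Since $p^*\le\theta_ip_i$, its term for $i\in H$ is at least $\theta_ia_i\ge a_i/2$. $\square$

Suppose the objective has at most $k$ slopes. Group the arcs with $a_i>0$ into classes $1,\dots,k$ of equal slope, in decreasing order, with any empty classes first. Let $A_j$ be the total contribution of the first $j$ classes. Lemma 3 gives

$$A_j\le z+\tfrac12A_{j-m},\qquad m\le j\le k. \tag{3}$$

Next take $H=\emptyset$. Let $J$ consist of the first $r$ classes and the $m-r$ classes with the largest contributions among classes $r+1,\dots,r+m$. Then

$$A_r+\frac{m-r}m(A_{m+r}-A_r)\le z. \tag{4}$$

Adding $m$ times (4) to $2r$ times (3) for $j=m+r$ yields $(m+r)A_{m+r}\le(m+2r)z$. Equivalently, $2z-A_{m+r}\ge mz/(m+r)$. By (3), $2z-A_j\ge\frac12(2z-A_{j-m})$. Applying this $q-1$ times, we obtain $c(\bar x,\bar y)\le A_k\le\gamma(k,m)z$.

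Finally, suppose there are $k+1$ arcs and $k+1$ slopes. Lower the largest slope $p_i$ to the second largest, keeping $v_i$ fixed. This does not decrease the objective on $P$. It does not change $z$ either, because it remains optimal to fill arc $i$ first, which gives $s_i=0$. The bound for $k$ slopes therefore applies.

### 2.2. The lower bound

For $0<\eta<\frac12$, let $b=2$ and take arcs $1,\dots,k$ with

$$u_j=1+\varepsilon_j,\qquad\varepsilon_j=\eta^{2(k+1-j)}. \tag{5}$$

Add one or more *unit arcs*, which have $u_i=1$ and $\varepsilon_i=0$. For $J\subseteq\{1,\dots,k\}$, define

$$W_J=\{\omega\in[0,1]^N:\ \omega_i+\omega_j\le1\ \text{ whenever } j\notin J,\ i\ne j,\ u_i\le u_j\}.$$

**Lemma 4.** *Let $(\bar x,\bar y)\in P$ satisfy $\bar x(N)\le2$ and $\bar s_i=\eta\varepsilon_i$ for all $i$. If $(1+2\eta)\sum_i\omega_i\bar x_i\le1$ for all $J$ with $|J|\le m$ and all $\omega\in W_J$, then $(\bar x,\bar y)\in P_m$.*

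**Proof.** Suppose the point violates a standard valid inequality with at most $m$ slopes. Its right-hand side is positive, so we may write it as $\sum_i(v_ix_i-p_is_i)\le1$ with $0\le v_i\le1$. Then $\sum_iv_i\bar x_i>1$. For every arc $l$, we also have $p_l\eta\varepsilon_l<\sum_iv_i\bar x_i-1\le1$.

For each slope occurring on arcs $1,\dots,k$, put the largest arc with that slope in $J$. We claim that $p_j\varepsilon_j\le\eta$ for $j\notin J$. Indeed, if $p_j\varepsilon_j>0$, some $l>j$ has $p_l=p_j$, and so $p_j\varepsilon_j\le\eta^2p_l\varepsilon_l<\eta$.

Let $j\notin J$, $i\ne j$ and $u_i\le u_j$. Open these two arcs, with $y_i=u_i$ and $y_j=2-u_i$. Then $s_j=\varepsilon_i+\varepsilon_j\le2\varepsilon_j$, and validity gives $v_i+v_j\le1+2\eta$. Hence $v/(1+2\eta)\in W_J$, contradicting the hypothesis. $\square$

Take a single unit arc $0$ and the objective

$$c^*(x,y)=\Big(x_0-\frac{s_0}{\varepsilon_1}\Big)+\sum_{j=1}^k\Big(x_j-\frac{s_j}{\varepsilon_j}\Big). \tag{6}$$

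There are $k+1$ arcs and $k$ slopes. On $S$, the term of an arc $j\ge1$ is positive only if $y_j>1$, so at most one such term is positive. If arcs $0$ and $j$ are both open, then $s_0+s_j\ge\varepsilon_j$, and their terms sum to at most 1. Hence $z=1$.

Define an infinite sequence by

$$d_1=\dots=d_r=\frac2{m+r},\qquad d_{r+1}=\dots=d_m=\frac1{m+r},\qquad d_{j+m}=\frac{d_j}2.$$

It is nonincreasing, and its partial sums satisfy $D_{j+m}=1+D_j/2$ for $j\ge0$. Since $2-D_r=2m/(m+r)$, we have $D_k=\gamma(k,m)$.

Let $\hat x_0=\hat x_1=d_1/2=d_{m+1}$, and let $\hat x_j=d_j$ for $2\le j\le k$. The $m+1$ largest entries of $\hat x$ sum to

$$d_2+\dots+d_m+2d_{m+1}=1. \tag{7}$$

We show that $\sum_i\omega_i\hat x_i\le1$ on $W_J$ whenever $|J|\le m$. The set $W_J$ is the fractional stable set polytope of a graph, so its extreme points have entries in $\{0,\frac12,1\}$ [14]. Let $\omega$ be an extreme point. If no entry equals 1, the sum is at most $D_k/2\le1$. Otherwise let $l$ be the first index with $\omega_l=1$. Then $\omega_j=0$ for all $j>l$ outside $J$. There are three cases.

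1. If $l\notin J$, then also $\omega_i=0$ for $i<l$. The support of $\omega$ lies in $J\cup\{l\}$, and (7) applies.
2. If $l=1\in J$, the support lies in $J\cup\{0\}$, and (7) applies.
3. If $l\in J$ and $l\ge2$, the sum is at most $\frac12D_{l-1}+d_l+\dots+d_{l+m-1}=D_{l+m-1}-\frac12D_{l-1}=1$.

Now put $\bar x=\hat x/(1+2\eta)$ and $\bar y_i=u_i\bar x_i-\eta\varepsilon_i$. For small $\eta$, we have $\bar y\ge0$ and $\bar y(N)\le2(1+\eta^2)/(1+2\eta)\le2$. By Lemma 4, $(\bar x,\bar y)\in P_m$. Its objective value is

$$c^*(\bar x,\bar y)=\frac{\gamma(k,m)}{1+2\eta}-k\eta.$$

Letting $\eta\to0$ completes the proof of Theorem 2. $\square$

The lifted flow pack inequalities of [1] have their fractional flow coefficients on outflow arcs. The construction applies to them as well.

**Corollary 5.** *For $k\ge m\ge1$ and $\delta>0$, there is a set $S$ with $N^+=\emptyset$ and $k+2$ arcs, and a lifted flow pack facet of $\operatorname{conv}(S)$, whose maximum violation on $P_m$ is at least $\gamma(k,m)-1-\delta$ times its maximum violation on $P$.*

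**Proof.** Add an arc $k+1$ of capacity 2 to the instance above, and replace the balance constraint by $\sigma:=\sum_{i=0}^{k+1}y_i-2\ge0$. In the notation of [1], take $C^+=L^+=\emptyset$, $C^-=\{0,1\}$ and $L^-=\{2,\dots,k\}$, so that $\mu=\varepsilon_1$. Theorem 2 of [1] gives the facet

$$(1-\varepsilon_1)(1-x_0)+(1-x_1)+\sum_{j=2}^k\Big(\Big(\frac{\varepsilon_1}{\varepsilon_j}-1\Big)y_j-\frac{\varepsilon_1}{\varepsilon_j}x_j\Big)-y_{k+1}\le0.$$

Its left-hand side equals $\varepsilon_1(c^*-1)-\sigma$. On the linear relaxation, $c^*\le\sum_{i=0}^k y_i/u_i\le2+\sigma$, so the violation is at most $\varepsilon_1$.

Substituting $x_{k+1}=1$ and $y_{k+1}=2-\sum_{i=0}^ky_i$ turns a valid inequality for the new set into one for the old set. If there are at most $m$ slopes, the flow coefficients lie in a set of $m+1$ values. The substitution translates this set so that one of its values becomes 0, and at most $m$ slopes remain. Hence the corresponding extension of $(\bar x,\bar y)$ belongs to $P_m$ for the new set. It violates the facet by $\varepsilon_1(c^*(\bar x,\bar y)-1)$, and the result follows for small $\eta$. $\square$

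Thus, when the left-hand side of this facet is maximized, all knapsack cuts together close at most a fraction $2^{1-k}+\delta$ of the difference between the LP and integer optima. One lifted flow pack inequality closes all of it.

## 3. Comparison with lifted inequalities

We first state inequalities (7) and (6) of [1] for $N^-=\emptyset$. For $T\subseteq N$ and $\kappa>0$, suppose that $\nu$ arcs of $T$ have capacity greater than $\kappa$. Let $w_h$ be the sum of the $h$ largest of these capacities, with $w_0=0$. Let $\phi_T(\cdot,\kappa)$ be the continuous function on $\mathbb R_+$ that vanishes at 0, has derivative 1 on $[w_h-\kappa,w_h]$ for $h=1,\dots,\nu$ and on $[w_\nu,\infty)$, and has derivative 0 elsewhere.

If $\lambda=u(C)-b>0$, a *lifted flow cover inequality* is

$$\sum_{i\in C}\big(y_i+(u_i-\lambda)^+(1-x_i)\big)+\sum_{i\notin C}(\alpha_iy_i+\beta_ix_i)\le b, \tag{8}$$

where $\zeta\mapsto\alpha_i\zeta+\beta_i$ is zero or a linear piece of the convex envelope of $\phi_C(\cdot,\lambda)$ on $[0,u_i]$. If $\mu=b-u(C)>0$ and $L\subseteq N\setminus C$, the *lifted flow pack inequality* is

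$$\sum_{i\in C}\big(y_i+\phi_L(u_i,\mu)(1-x_i)\big)+\sum_{i\in L}\big(y_i-\min\{u_i,\mu\}x_i\big)\le u(C). \tag{9}$$

Let $F$ be the set of points of $P$ satisfying all inequalities (8) and (9). Since $\phi_L\ge0$ and $L$ is arbitrary, every point of $F$ satisfies

$$y(C)+\sum_{i\notin C}(y_i-\mu x_i)^+\le u(C)\qquad\text{if }\mu=b-u(C)>0. \tag{10}$$

For the upper bound we need only (10) and covers with two arcs.

**Lemma 6.** *Let $b=1$. Fix an arc $1$ and a nonempty set $L$ of other arcs with $u_i\ge u_1$ and $\lambda_i:=u_1+u_i-1>0$. For $0<\kappa\le u_1$, every point of $F$ satisfies*

$$x_1-\frac{s_1}\kappa+\sum_{i\in L}\frac{y_i-(1-u_1)x_i}{\max\{\kappa,\lambda_i\}}\le1. \tag{11}$$

**Proof.** Multiplied by $\kappa$, the inequality reads

$$y_1-(u_1-\kappa)x_1+\sum_{i\in L}\min\{1,\kappa/\lambda_i\}\big(y_i-(1-u_1)x_i\big)\le\kappa.$$

For $\kappa=u_1$, this follows from (10) with $C=\{1\}$, or from the balance constraint if $u_1=1$. For $\kappa=\lambda_l<u_1$ with $l\in L$, it is (8) with $C=\{1,l\}$, because then $\phi_C(\zeta,\kappa)=\min\{(\zeta-1+u_1)^+,\kappa\}$ on $[0,1]$. Between consecutive values of $\kappa$ of these two kinds, all coefficients are affine in $\kappa$, so the inequality is a convex combination of two already proved. For $\kappa\le\min_i\lambda_i$, the left-hand side of (11) is nondecreasing in $\kappa$. $\square$

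**Theorem 7.** *Under (A.1) and (A.2), the worst-case gap of $F$ over instances of all sizes is $3/2$. The same holds for $F\cap P_m$, for every fixed $m$.*

The proof separates arcs of large and small value, as is usual in knapsack approximation. Its first case integrates inequalities along a price, in the spirit of the primal-dual argument in [5].

### 3.1. The upper bound

Fix a standard objective and $(x,y)\in F$, and scale so that $b=z=1$. Write $a_i=p_iy_i-f_ix_i$ and $h_i(\zeta)=p_i\zeta-f_i$. Call arc $i$ *heavy* if $v_i>\frac12$, and *light* otherwise. For $\tau\ge0$, define

$$C_\tau=\{i\text{ light}:v_i>\tau u_i\},\qquad\mu_\tau=1-u(C_\tau),$$

$$\Lambda(\tau)=\tau+\sum_{i\text{ light}}(v_i-\tau u_i)^+=v(C_\tau)+\tau\mu_\tau.$$

The function $\Lambda$ is convex and piecewise linear, with right derivative $\mu_\tau$.

Introduce a dummy index $0$ with $u_0=v_0=0$ and $h_0=0$. If $i$ is heavy or $i=0$, then

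$$h_i(\zeta)+\min_{\tau\ge0}\big(\Lambda(\tau)-\tau\zeta\big)\le\tfrac32,\qquad0\le\zeta\le u_i. \tag{12}$$

Indeed, by duality the minimum is the value of the continuous knapsack problem on the light arcs with capacity $1-\zeta$. Dropping its fractional arc loses at most $\frac12$. The remaining arcs, together with flow $\zeta$ on arc $i$, form a solution in $S$.

For each such $i$ with $u_i<1$, let $\Phi_i(\tau)=\Lambda(\tau)+v_i-\tau u_i$. This function tends to infinity, and by (12) its minimum is at most $\frac32$. Let $\pi_i$ be the largest solution of $\Phi_i(\tau)=\frac32$. Choose $j$ minimizing $\pi_j$, and set

$$\pi=\pi_j,\qquad\Delta=v_j-\pi u_j=\tfrac32-\Lambda(\pi).$$

The right derivative $\mu_\pi-u_j$ of $\Phi_j$ at $\pi$ is positive. Therefore $v(C_\pi)+v_j\le1$ by (1), and $\Phi_j(\pi)=\frac32$ gives

$$\pi(\mu_\pi-u_j)\ge\tfrac12. \tag{13}$$

If $u_i<\mu_\pi$, then $\Phi_i$ is increasing on $[\pi,\infty)$, so $\Phi_i(\pi)\le\frac32$. That is,

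$$v_i-\pi u_i\le\Delta\qquad\text{if $i$ is heavy or $0$, and }u_i<\mu_\pi. \tag{14}$$

Taking $i=0$ shows that $\Delta\ge0$.

*Case 1: $\Delta=0$.* Let $G(\zeta)=\pi\zeta+\int_\pi^\infty(\zeta-\mu_\tau)^+d\tau$ for $0\le\zeta\le1$. We claim that $h_i\le G$ on $[0,u_i]$ for each heavy arc $i$.

If $u_i<\mu_\pi$, this follows from (14) and $h_i(0)\le0$. Otherwise, let $\mu_\pi\le\zeta\le u_i$. The function $\Lambda(\tau)-\tau\zeta$ has right derivative $\mu_\tau-\zeta$, which is nonpositive for $\tau\le\pi$. Its minimum is therefore $\frac32-G(\zeta)$, and (12) gives $h_i(\zeta)\le G(\zeta)$. In particular $h_i(\mu_\pi)\le\pi\mu_\pi$. Since $h_i(0)\le0$, the claim also holds on $[0,\mu_\pi]$.

Consequently, heavy arcs satisfy $a_i\le\pi y_i+\int_\pi^\infty(y_i-\mu_\tau x_i)^+d\tau$. Light arcs satisfy $a_i\le\pi y_i+(v_i/u_i-\pi)^+y_i$ by (1). For $\tau\ge\pi$ we have $\mu_\tau>0$, so summing and using (10) yields

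$$c(x,y)\le\pi+\int_\pi^\infty\Big(y(C_\tau)+\sum_{i\text{ heavy}}(y_i-\mu_\tau x_i)^+\Big)d\tau\le\pi+\int_\pi^\infty u(C_\tau)\,d\tau=\Lambda(\pi)=\tfrac32.$$

*Case 2: $\Delta>0$.* Now $j$ is heavy. Put $\tilde h_i(\zeta)=h_i(\zeta)-\pi\zeta$, $\tilde v_i=v_i-\pi u_i$ and $\tilde a_i=a_i-\pi y_i$. If $u_i\ge\mu_\pi$, then (13) gives $\Delta+\pi u_i\ge v_j+\frac12>1\ge v_i$. Together with (14), this shows that $\tilde v_i\le\Delta$ for every heavy arc. In the same way, $\Delta+\pi>1$.

Let $H$ be the set of heavy arcs with $\tilde a_i>0$. By (1) and $y(N)\le1$, we have $c(x,y)\le\Lambda(\pi)+\tilde a(H)$. It remains to show that $\tilde a(H)\le\Delta$. For $i\in H$ we have $p_i>\pi$ and $\tilde a_i\le\tilde v_i$, so we may assume that $|H|\ge2$.

Distinct heavy arcs $i,l$ satisfy $u_i+u_l>1$ and $h_i(1-u_l)\le1-v_l<\frac12$. It follows that

$$\tilde h_i(1-u_l)\le0\qquad\text{if }u_l\le u_j\text{ or }i\ne j. \tag{15}$$

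For $u_l\le u_j$, this holds because $\pi(1-u_l)\ge\frac12$ by (13). For $u_l>u_j$ and $i\ne j$, the affine function $\tilde h_i$ is nonpositive at $0$ and, by the preceding sentence, at $1-u_j$. So it is nonpositive at $1-u_l$.

Label the smallest and second smallest arcs of $H$ as 1 and 2. We use Lemma 6 with $L=H\setminus\{1\}$. For $i\in L$, (15) gives $\tilde h_i(1-u_1)\le0$. As $\tilde a_i>0$, we have $y_i/x_i>1-u_1$, and interpolation on $[1-u_1,u_i]$ gives

$$0<\tilde a_i\le\tilde v_i\,\frac{y_i-(1-u_1)x_i}{\lambda_i}. \tag{16}$$

If $j\ne1$, then also $\tilde h_1(1-u_2)\le0$, and the same argument gives $0<\tilde a_1\le\tilde v_1(x_1-s_1/\lambda_2)$. Inequality (11) with $\kappa=\lambda_2$ now yields $\tilde a(H)\le\Delta$.

If $j=1$, take $\kappa=\Delta/(p_1-\pi)\le u_1$, so that $\tilde a_1=\Delta(x_1-s_1/\kappa)$. For $i\in L$, saturate arc $i$ and send $1-u_i$ on arc 1. This solution has total flow 1 and value at most 1, so

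$$\tilde v_i+\Delta(1-\lambda_i/\kappa)\le1-\pi<\Delta.$$

Thus $\tilde v_i\le\Delta\min\{1,\lambda_i/\kappa\}$, and (16) and (11) again yield $\tilde a(H)\le\Delta$.

### 3.2. The lower bound

Take $b=2$, the arcs (5), and a set $U$ of $k$ unit arcs. Use the objective

$$\sum_{j=1}^k\Big(x_j-\frac{s_j}{\varepsilon_j}\Big)+\sum_{i\in U}\Big(\frac{x_i}2-\frac{s_i}{\varepsilon_1}\Big).$$

On $S$, a positive term requires flow above $\frac23$, and above 1 for an arc outside $U$. So at most two terms are positive, and at most one of them is outside $U$. If $i\in U$ and $j\notin U$ are both open, then $s_i+s_j\ge\varepsilon_j$, and their terms sum to at most $\frac12$. Hence $z=1$.

Fix $0<\xi<1$. Choose $k$ large, and then $\eta$ small. Let $\bar x_i=\xi/k$ and $\bar s_i=\eta\varepsilon_i$ for all arcs. This point lies in $P$ and has value $\frac32\xi-k\eta$. We show that it lies in $F\cap P_m$.

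For $\omega\in W_J$, any two entries outside $J$ sum to at most 1. Therefore $\omega(N)\le k+m/2$ when $|J|\le m$. Lemma 4 applies, because $(1+2\eta)\xi(1+m/(2k))\le1$.

Consider (8). The term of an arc $i\notin C$ is at most $\phi_C(u_i,\lambda)\bar x_i$. If $|C|\ge3$, then $\lambda\ge u_i$ on $C$, and (8) is implied by $P$. Otherwise $C=\{i,l\}$ with $\varepsilon_i<\varepsilon_l$ and $\lambda=\varepsilon_i+\varepsilon_l$. Since $\bar y_h\le u_h\bar x_h$, it suffices to check that

$$\lambda\bar x(C)+\sum_{h\notin C}\phi_C(u_h,\lambda)\bar x_h\le\lambda.$$

Here $\phi_C(\cdot,\lambda)\le\lambda$ on $[0,2]$ and $\phi_C(1,\lambda)=\varepsilon_i\le\eta^2\lambda$. So the left-hand side is at most $\lambda\xi(1+1/k+\eta^2)\le\lambda$.

Finally consider (9). A pack has at most one arc, and the empty pack gives an inequality implied by $P$. Let $C=\{l\}$, $\mu=1-\varepsilon_l$ and $\psi=u_l-\phi_L(u_l,\mu)\ge0$. It suffices to check that

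$$\frac\xi k\sum_{i\in L}(\varepsilon_i+\varepsilon_l)\le\psi\Big(1-\frac\xi k\Big). \tag{17}$$

Arcs with $\varepsilon_i+\varepsilon_l=0$ affect neither side, so we delete them from $L$, and we may assume that $L\ne\emptyset$. Let $e=\max_{i\in L}\varepsilon_i$, so that $e\ne\varepsilon_l$. Since $\phi_L(\cdot,\mu)$ vanishes on $[0,e+\varepsilon_l]$, we have $\psi\ge e+\varepsilon_l$. There are three cases.

1. If $|L|=1$, the sum in (17) is at most $\psi$.
2. If $e>\varepsilon_l$, the sum is at most $(1+4k\eta^2)e\le2\psi$.
3. If $|L|\ge2$ and $e<\varepsilon_l$, then $w_1\le u_l\le w_2-\mu$. Hence $\phi_L(u_l,\mu)=\mu$ and $\psi=2\varepsilon_l$, and the sum is at most $k(1+\eta^2)\psi$.

In each case (17) holds for $k$ large and $\eta$ small. Letting $\eta\to0$ and then $\xi\to1$ completes the proof of Theorem 7. $\square$

Theorems 2 and 7 show that, under (A.1) and (A.2), the explicit lifted inequalities have a better worst-case guarantee than all knapsack cuts together as soon as $n\ge4$. Moreover, any class of valid inequalities that guarantees $3/2$ on $n$ arcs must contain members with at least $(n-1)/2$ slopes.

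These are worst-case statements, and our instances have widely spread objective slopes. Some spread is necessary. If the slopes of a standard objective lie in $[p,\rho p]$, then multiplying term $i$ by $p/p_i$ on any set of arcs with $p_i>0$, and dropping the other terms, gives a valid inequality with one slope and right-hand side $z$. The gap of $K$ is then at most $\rho$. Our results do not cover knapsack cuts derived from combinations of the balance constraint with earlier cuts, nor do they determine the gap of $K$ for the minimum-cost covering problem of [5].
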